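\documentclass{llncs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\De}{D_\epsilon}
\newcommand{\pmse}{\textit{pMSE}}

\begin{document}

\title{Paired \pmse{} Mechanism: Differentially Private Synthetic Data with Optimal Distributional Similarity for Every Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how close an $\epsilon$-differentially private synthetic distribution can come to the distribution of the confidential data, for an arbitrary generative model on an arbitrary sample space. Closeness is measured by the propensity score mean-squared error (\pmse) of the best classifier. We define an exponential mechanism that compares candidates in pairs, using propensity scores trimmed to $1/2\pm\epsilon/2$, and prove that it is universal. For every private synthesizer there is a finite candidate list on which this mechanism, given a constant multiple of the records, matches the synthesizer's trimmed \pmse{} within a constant factor at every distribution simultaneously. Consequently, local metric entropy determines the private minimax sample size of every model up to absolute constants, with none of the conditions on likelihood ratios that the non-private theory needs. We also treat the untrimmed \pmse{} at small $\epsilon$, and total variation at accuracy $\alpha$, allowing for misspecification. Here a packing formula determines the sample size of every model up to a constant factor in accuracy and an arbitrarily small power of $1/\epsilon$ or $1/\alpha$, respectively. For the \pmse{} we show that some such power is unavoidable. All results are information-theoretic.
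\end{abstract}

\section{Introduction}
A common way to judge synthetic data is to train a classifier to separate synthetic from real records. The \pmse{} of \citet{woo} and \citet{snokeutility} measures how far the fitted probabilities move from $1/2$. \citet{ss} made it the quality function of an exponential mechanism, with the aim of releasing the most similar data that differential privacy (DP) permits, for any synthesis model and without bounds on the data. They proved a sensitivity bound for optimal classification trees and studied accuracy by simulation. This leaves two questions. How much similarity does $\epsilon$-DP permit for a given model? Can a mechanism of this kind always attain it?

Sharp answers to the first question have been obtained one model at a time, while the bounds that hold for all models leave polynomial gaps. Without privacy, local Hellinger entropy gives a general upper bound \citep{lecam,birge}, but the matching lower bound needs control of likelihood ratios \citep{yb} and is false in general. We show that under $\epsilon$-DP no such condition is needed.

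The paper makes four contributions. (1) We give a paired version of the \pmse{} mechanism whose error is within a constant factor of that of its best candidate (Theorem~\ref{thm:oracle}). (2) We prove that these mechanisms form a complete class up to constants: they reproduce the entire error function of any $\epsilon$-DP synthesizer (Theorem~\ref{thm:complete}). (3) We deduce an entropy formula for the private minimax sample size of every model (Corollary~\ref{cor:minimax}). These three results use a trimmed \pmse, which equals the usual one at $\epsilon=1$ and is within a factor $1/\epsilon$ of it in general. (4) For the untrimmed \pmse{} and for total variation, we determine the sample size of every possibly misspecified model up to an arbitrarily small power, and show that our formula cannot do without that power (Theorems~\ref{thm:general} and~\ref{thm:gap}).

Section~\ref{sec:prelim} collects the privacy tools and reviews earlier work. Section~\ref{sec:mech} defines the mechanism. Sections~\ref{sec:theory}--\ref{sec:general} state the results, and Section~\ref{sec:concl} discusses their limits. Complete proofs follow in the appendices.

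\section{Differential Privacy Preliminaries}\label{sec:prelim}
Records lie in an arbitrary measurable space $\cX$. A \emph{model} $\cP$ is any nonempty set of distributions on $\cX$. We write $Pf=\int f\,dP$ and use lower case for densities with respect to a measure dominating the finitely many distributions at hand. For accuracy statements, the data $X\in\cX^n$ are drawn independently from some $P$. Their empirical distribution is $P_X$.

A \emph{synthesizer} $\cM$ is a randomized map from $X$ to a distribution $\hat Q$, from which synthetic records are then drawn. We write $\cM_P$ for the law of $\hat Q$ when $X\sim P^n$, and assume that the losses below are measurable functions of $\hat Q$. The letter $C$ denotes absolute constants.

\begin{definition}[\citealp{dmns}]
$\cM$ is $\epsilon$-DP if $\Pr(\cM(X)\in A)\le e^\epsilon\Pr(\cM(X')\in A)$ for all events $A$ and all $X,X'\in\cX^n$ that differ in one record.
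\end{definition}

\begin{proposition}[\citealp{mt}]\label{prop:em}
Suppose that changing one record changes $u(X,Q)$ by at most $\Delta u$, for each $Q$ in a finite set. Then drawing $Q$ with probability proportional to $\exp(-\epsilon\,u(X,Q)/(2\Delta u))$ is $\epsilon$-DP.
\end{proposition}

\begin{proposition}[see \citealp{bbg}]\label{prop:sub}
An $\epsilon$-DP algorithm run on a uniformly random subset of $\gamma n$ of the $n$ records is $\log(1+\gamma(e^\epsilon-1))$-DP.
\end{proposition}

Post-processing preserves privacy. Hence so does running adaptively chosen $\epsilon$-DP algorithms on disjoint blocks of records, since a changed record enters only one of them. We take $0<\epsilon\le1$ throughout. By Proposition~\ref{prop:sub}, a larger fixed $\epsilon$ is equivalent to $\epsilon=1$ up to a factor in the sample size that depends only on $\epsilon$.

\subsection{Review of Related Methods}
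The closest general method is the private hypothesis selection of \citet{bksw}; see also \citet{aak}. If a model has total variation entropy $H$ at scales of order $\alpha$, it gives a sample size between order $H/\epsilon$ and order $H/\alpha^2+H/(\alpha\epsilon)$. Transformations of robust estimators give further upper bounds \citep{auz,hkmn}. Lower bounds come from packing \citep{ht} and from private forms of the Le Cam, Fano and Assouad inequalities \citep{asz}. Matching rates are known for particular problems, including smooth densities \citep{lgg}, smooth queries \citep{dhz} and worst-case query workloads \citep{fitz}.

For two simple hypotheses, \citet{ckmsu} found the private sample complexity up to constants by clamping the log-likelihood ratio, a device that goes back to \citet{huber}. Our trimming is that clamp expressed in propensity scores. \citet{msu} used such tests for locally optimal estimation of one parameter and left higher dimensions open.

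Scoring a candidate by its worst pairwise comparison is the idea behind the estimators of \citet{birge} and \citet{bbs}, and \citet{baraud} builds posterior distributions from such comparisons. Repeated localization by finite packings appears in \citet{neykov}. We use all of these ideas. What we add is the matching converse for every model and at every distribution, and its extension to losses other than the one that governs testing.

Our characterization is specific to $\epsilon$-DP. Under $(\epsilon,\delta)$-DP, \citet{afzali} show that all learnable classes are privately learnable, and such classes can have infinite entropy.

\section{Sampling Differentially Private Synthetic Data via the Paired \pmse{} Mechanism}\label{sec:mech}
The mechanism selects from a finite list $\cC$ of candidate distributions that is fixed before the data are seen.

\subsection{Defining the Quality Function using Trimmed Propensity Scores}
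Write the predicted probability that a record is synthetic as $(1-w)/2$, where $w:\cX\to[-1,1]$. For real records from $P$ and equally many synthetic records from $Q$, put
\[
S(P,Q;w)=2(P-Q)w-(P+Q)w^2 .
\]
Then $S/8$ is the improvement in mean-squared prediction error over the constant prediction $1/2$. When the predictions are the leaf frequencies of a tree, $S/8$ is exactly the \pmse{} of that tree.

We allow every classifier, but trim its predictions to $1/2\pm\epsilon/2$. Maximizing pointwise gives the \emph{trimmed \pmse}, scaled by $8$:
\begin{equation}\label{eq:D}
\De(P,Q)=\sup_{|w|\le\epsilon}S(P,Q;w)=\int(p+q)\,\phi_\epsilon\Big(\frac{p-q}{p+q}\Big),
\qquad
\phi_\epsilon(z)=\begin{cases}z^2,&|z|\le\epsilon,\\ 2\epsilon|z|-\epsilon^2,&|z|>\epsilon.\end{cases}
\end{equation}
The untrimmed version is $D=D_1=\int(p-q)^2/(p+q)$, which is within a factor $2$ of $\int(\sqrt p-\sqrt q)^2$. Directly from the definition,
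\begin{equation}\label{eq:compare}
|z|\min(|z|,\epsilon)\le\phi_\epsilon(z)\le2|z|\min(|z|,\epsilon),
\qquad
\epsilon D\le\De\le\min(D,\,2\epsilon\|P-Q\|_1)\le4\epsilon .
\end{equation}

To each ordered pair $Q,R\in\cC$ we attach a classifier $w_{QR}$ with $|w_{QR}|\le\epsilon$ and $w_{RQ}=-w_{QR}$. The \emph{default} choice is the best trimmed classifier for separating $R$ from $Q$:
\begin{equation}\label{eq:default}
w_{QR}=\operatorname{sign}(z)\min(|z|,\epsilon),\qquad z=\frac{r-q}{r+q}.
\end{equation}
Both candidates are compared with the data through this classifier. The quality function is the largest excess \pmse{} of $Q$ over a rival:
\[
T_{QR}(P)=S(P,Q;w_{QR})-S(P,R;w_{RQ}),\qquad u(X,Q)=\max_{R\in\cC}T_{QR}(P_X).
\]

\begin{algorithm}
\caption{The Paired \pmse{} Mechanism}\label{alg}
\begin{algorithmic}[1]
\State Given $X\in\cX^n$, the list $\cC$ and the classifiers $w_{QR}$, compute $u(X,Q)$ for each $Q\in\cC$.
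\State Draw $\hat Q\in\cC$ with probability proportional to $\exp(-n\,u(X,Q)/16)$.
\State Release $\hat Q$ and any number of records sampled from it.
\end{algorithmic}
\end{algorithm}

The constant $1/16$ does not involve $\epsilon$. Privacy is adjusted through the trimming, which discards no information between candidates whose density ratio is already close to $1$.

\subsection{Estimating the Propensity Scores from Simulated Data}
With $w=w_{QR}$, expanding the definition gives
\begin{equation}\label{eq:T}
T_{QR}(P)=4(P-R)w+2(R-Q)w+(R-Q)w^2=-T_{RQ}(P).
\end{equation}
The data enter only through $4P_Xw$, so $\Delta u\le8\epsilon/n$. By Proposition~\ref{prop:em}, Algorithm~\ref{alg} is $\epsilon$-DP for any choice of trimmed classifiers. No classifier is trained on confidential records. They may be fitted to simulations from $Q$ and $R$ by any procedure, including the greedy trees that violate the sensitivity bound of \citet{ss}. Our accuracy results use the exact classifiers that we specify.

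\section{Theoretical Results for the Best Attainable Similarity}\label{sec:theory}
Both the upper and the lower bound are governed by the following condition.

\begin{definition}
A finite list $\cC$ is \emph{$m$-resolvable} if
\[
\sum_{Q\in\cC\setminus\{R\}}e^{-m\De(Q,R)}\le\frac14\qquad\text{for every }R\in\cC .
\]
\end{definition}

\begin{theorem}\label{thm:oracle}
Let $\cC$ be $m$-resolvable, let $k\ge1$, and run Algorithm~\ref{alg} with the default classifiers on $n\ge2304km$ records. For every distribution $P$ and every $R\in\cC$, with probability at least $1-2^{-k}$,
\[
\De(\hat Q,R)\le2304\,\De(P,R)\qquad\text{and}\qquad\De(P,\hat Q)\le14000\,\De(P,R).
\]
\end{theorem}

Appendix~\ref{app:oracle} contains the proof. The idea is that a rival $Q$ is selected over a good candidate $R$ with probability exponentially small in $n\De(Q,R)$, and resolvability lets us sum these probabilities. We have not tried to optimize any constants.

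The next theorem says that every private synthesizer gives rise to such a list. Call $\rho:\cP\to(0,\infty)$ an \emph{error function} for $\cM$ if $\inf\rho>0$ and, for every $P\in\cP$, the output satisfies $\De(P,\hat Q)\le\rho(P)$ with probability at least $0.9$. The infimum may be arbitrarily small and enters none of the bounds.

\begin{theorem}\label{thm:complete}
Let $\cP$ be any model, and let $\rho$ be an error function for some $\epsilon$-DP synthesizer on $n$ records. Then there is a $17n$-resolvable list $\cC\subseteq\cP$ with $|\cC|\le2e^{68\epsilon n}$ and
\[
\min_{R\in\cC}\De(P,R)\le18\rho(P)\qquad\text{for all }P\in\cP .
\]
Consequently, for every $k\ge1$, Algorithm~\ref{alg} on this list with at least $40000kn$ records has the following guarantee. Under every distribution $P$, inside the model or not, with probability at least $1-2^{-k}$,
\[
\De(P,\hat Q)\le C\inf_{P'\in\cP}\big\{\De(P,P')+\rho(P')\big\}.
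\]
In particular, its loss is at most $C\rho(P)$ at every $P\in\cP$.
\end{theorem}

The proof, in Appendix~\ref{app:complete}, rests on the inequality $\cM_Q(A)^2\le e^{17n\De(P,Q)}\cM_P(A)$. Privacy forces it even when $P$ and $Q$ are mutually singular. If $\cM$ succeeds at many well-separated distributions, then under any one of them it must give some probability to the answers for all the others. These probabilities sum to at most $1$, which is resolvability.

Theorems~\ref{thm:oracle} and~\ref{thm:complete} describe all attainable error functions: up to constants, they are the functions that dominate the distance to a resolvable list. This is stronger than minimax optimality. A competing synthesizer may adapt to smoothness or sparsity, or be exceptionally accurate at a favored distribution, and a single list matches all of this at once. Moreover, at constant cost in this loss, any private synthesizer can be made to output members of the model and to tolerate misspecification.

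\section{Minimax Rates and Comparison with Non-Private Synthesis}\label{sec:minimax}
Let $n_\epsilon(\alpha)$ be the least number of records on which some $\epsilon$-DP synthesizer has the constant error function $\alpha$. Define the local entropy rate
\[
E_\epsilon(\alpha)=\sup\frac{\log M}{t}.
\]
The supremum is over $t>0$, distributions $Q_0$, and $Q_1,\dots,Q_M\in\cP$ with $\De(Q_0,Q_i)\le t$ for all $i$ and $\De(Q_i,Q_j)>\alpha$ for $1\le i<j\le M$.

\begin{corollary}\label{cor:minimax}
For every model, every $\epsilon\in(0,1]$ and every $\alpha>0$,
\[
\tfrac1{34}E_\epsilon(12\alpha)\le n_\epsilon(\alpha)\le C\,E_\epsilon(\alpha/14000)+1 .
\]
\end{corollary}

At $\epsilon=1$ this is the entropy bound of Le Cam and Birg\'e, now two-sided for every model. Without privacy the lower bound fails. The uniform distributions on $[0,\theta]$, $0<\theta\le1$, have infinite entropy at small scales, yet the sample maximum gives loss of order $1/n$.

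As a check, take $N(\theta,I_d)$ with $\|\theta\|\le A$ and $A\ge1$. Parameters at distance $r$ have $\De\asymp\min(r^2,\epsilon r,\epsilon)$. For Euclidean accuracy $r\le1$, the usual volume bounds make the entropy rate of order $d/r^2+d/(\epsilon r)+d\log(2A)/\epsilon$, which is the known sample size. Thus the data may be unbounded and a wide parameter range is cheap, but the range cannot be infinite.

\citet{ss} found in simulations that private synthesis at $\epsilon=1$ cost only a small multiple of the non-private \pmse. A constant multiple suffices in every model of the following kind.

\begin{corollary}\label{cor:free}
Suppose that $\log\int q^2/p\le B\,D(P,Q)$ for all $P,Q\in\cP$, where $B\ge1$. Let $\rho$ be an error function in the untrimmed loss $D$ for any synthesizer on $n$ records, private or not. Then $C\rho$ is an error function in the loss $D$ for an $\epsilon$-DP synthesizer on at most $CBn/\epsilon$ records.
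\end{corollary}

The hypothesis holds, for example, when all density ratios in the model are at most $B-1$. Both corollaries are proved in Appendix~\ref{app:complete}.

\section{The Untrimmed \pmse{} and Total Variation at Every Privacy Level}\label{sec:general}
When $\epsilon$ is small, an analyst will not restrict herself to trimmed classifiers. She may also prefer classification accuracy, which corresponds to total variation. The loss then differs from the divergence $\De$ that measures the available information.

\begin{definition}\label{def:loss}
Let $\psi$ be even and convex on $[-1,1]$, with $\psi(0)=0<\psi(1)$ and $\psi(z)/z^2$ nonincreasing on $(0,1]$. Its \emph{propensity loss} is
\[
L(P,Q)=\int(p+q)\,\psi\Big(\frac{p-q}{p+q}\Big).
\]
\end{definition}

Examples are $\De$, $D$ and $\|P-Q\|_1$. Fix such a loss and a model. Call $P$ \emph{$s$-close} to the model if $L(P,P^\circ)\le s$ for some $P^\circ\in\cP$. For $\kappa\ge1$, let $N(\kappa,\alpha)$ be the least $n$ with the following property. For each $s\ge\alpha$, some $\epsilon$-DP synthesizer on $n$ records achieves $L(P,\hat Q)\le\kappa s$ with probability at least $0.9$ under every $s$-close $P$.

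The matching entropy allows each member of the model to be perturbed before its information is measured. Put
\[
\cN(Q_0,s,t)=\{Q\in\cP:\ L(Q,Q')\le s\text{ and }\De(Q_0,Q')\le t\text{ for some distribution }Q'\}.
\]
Let $\Psi(\kappa,\alpha)$ be the supremum of $(\log M)/t$ over $s\ge\alpha$, $t>0$, distributions $Q_0$, and sets of $M$ members of $\cN(Q_0,s,t)$ whose pairwise losses $L$ exceed $\kappa s$.

Finally, take $0<a\le b$ such that $\De\le bL$ always and $\De\ge aL$ whenever $L\ge\alpha$, and set $\Lambda=b/a$. By \eqref{eq:compare} we may take $\Lambda=1/\epsilon$ for $L=D$. For $L=\|P-Q\|_1$, Jensen's inequality gives $\De\ge2\phi_\epsilon(L/2)\ge L\min(L/2,\epsilon)$, so we may take $\Lambda=\max(2,4\epsilon/\alpha)$.

\begin{theorem}\label{thm:general}
For every model, every propensity loss, all $\kappa\ge1$ and $\alpha>0$, and every integer $J\ge1$,
\[
N(\kappa,\alpha)\ge\tfrac1{34}\Psi(144\kappa,\alpha),
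\qquad
N\big((10^6\kappa)^{J+2},\alpha\big)\le CJ\log(2J)\,\big(\Lambda^{1/J}\Psi(\kappa,\alpha)+1\big).
\]
\end{theorem}

For each $\eta>0$, then, $\Psi$ determines the sample size up to a factor $\Lambda^\eta$ and constants depending only on $\eta$ and $\kappa$. In total variation, this replaces the gap of at least $1/\alpha$ between the general bounds of \citet{bksw} by $\alpha^{-\eta}$. Knowledge of $s$ can be removed at a logarithmic cost, as explained after the proof in Appendix~\ref{app:general}.

The mechanism runs Algorithm~\ref{alg} on $J+1$ blocks of records. Each run places the truth, up to a perturbation, in a smaller $\De$-ball. That ball has a shorter candidate list, which lets the next run localize further. Each run costs a constant factor in accuracy. Some trade-off of this kind is necessary.

\begin{theorem}\label{thm:gap}
Let $L=D$ and $B\ge1$. For arbitrarily small $\epsilon$ there are a finite model and an $\alpha>0$ such that
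\[
N(B,\alpha)\ge10^{-6}\,\epsilon^{-1/(48B)}\big(\Psi(\kappa,\alpha)+1\big)\qquad\text{for all }\kappa\ge85 .
\]
\end{theorem}

The model, given in Appendix~\ref{app:gap}, is a hypercube whose coordinates are equally hard to learn privately but carry harmonic weights in the loss. Errors accumulate over many scales, and one packing cannot see them all.

\section{Conclusions and Future Work}\label{sec:concl}
Up to constants in the loss and the sample size, no $\epsilon$-DP synthesizer has a better trimmed \pmse{} than the paired mechanism on a suitable list, at any distribution. Designing a private synthesizer thus reduces to choosing a resolvable list, and the best possible accuracy can be read from the geometry of the model.

The results have three limits. The constants are large and the lists can be exponentially long, so we make no claim of practical efficiency. The lower bounds concern the population loss against all classifiers, and smaller errors may be attainable against a restricted family such as shallow trees. Lastly, for an accuracy factor $B$, the best exponent of $\Lambda$ in Theorem~\ref{thm:general} lies between orders $1/B$ and $1/\log B$. We do not know its true order.

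\appendix

\section{Appendix: Proof of Theorem \ref{thm:oracle}}\label{app:oracle}
We state three lemmas for a general propensity loss, since Theorem~\ref{thm:general} uses them too. By Definition~\ref{def:loss}, $\psi(z)/z$ is nondecreasing on $(0,1]$, and $\psi(cz)\ge c^2\psi(z)$ for $0\le c\le1$. The function
\[
k_\psi(p,q)=(p+q)\,\psi\Big(\frac{p-q}{p+q}\Big),\qquad k_\psi(0,0)=0,
\]
is symmetric, nonnegative, convex and positively homogeneous on $[0,\infty)^2$, and it vanishes on the diagonal. The definition of $L$ extends to finite measures.

\begin{lemma}\label{lem:tri}
For finite measures $P,Q,R$ we have $L(P,R)\le6\{L(P,Q)+L(Q,R)\}$.
\end{lemma}

\begin{proof}
We argue pointwise. Assume $p<r$, and put $v=(p+r)/2$ and $z=(r-p)/(r+p)$. By convexity, $k_\psi(p,q)\ge k_\psi(p,v)$ if $q\ge v$, and $k_\psi(q,r)\ge k_\psi(v,r)$ if $q\le v$. Both lower bounds have the form $A\psi((r-p)/(2A))$ with $A\le\frac32(p+r)$. This expression is nonincreasing in $A$, so it is at least $\frac32(p+r)\psi(z/3)\ge k_\psi(p,r)/6$. \qed
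\end{proof}

\begin{lemma}\label{lem:test}
Let $z=(r-q)/(r+q)$ and $\lambda>0$. Suppose that $w=w_{QR}$ satisfies $|w|\le\min(|z|,\epsilon)$ and $0\le zw\le\lambda\psi(z)$. Put $G=(R-Q)w$. Then for every $P$ and $X\sim P^n$,
\[
\E\exp\{-nT_{QR}(P_X)/72\}\le\exp\{n\lambda L(P,R)-nG/288\}.
\]
\end{lemma}

\begin{proof}
Write $\ell=\lambda L(P,R)$ and note that $G=\int|r-q||w|$. We first show that
\begin{equation}\label{eq:I}
I:=\int|p-r||w|\le G/8+17\ell .
\end{equation}
Points where $|p-r|\le|r-q|/8$ contribute at most $G/8$. At any other point with $w\ne0$,
\[
y:=\frac{|p-r|}{p+r}\ge\frac{|p-r|}{|p-r|+2r}\ge\frac{|r-q|}{|r-q|+16r}\ge\frac{|z|}{17}.
\]
Hence $\psi(y)/y\ge17\psi(z/17)/|z|\ge\psi(z)/(17|z|)\ge|w|/(17\lambda)$. This says that $|p-r||w|\le17\lambda\,k_\psi(p,r)$, and \eqref{eq:I} follows.

Since $|w|\le|z|\le1$, we have $|(R-Q)w^2|\le G$ and $Rw^2\le G$. So \eqref{eq:T} and \eqref{eq:I} give
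\[
T_{QR}(P)\ge G-4I\ge G/2-68\ell,\qquad Pw^2\le Rw^2+I\le9G/8+17\ell .
\]
Now $T_{QR}(P_X)=T_{QR}(P)+4(P_X-P)w$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $Pe^{-(w-Pw)/18}\le e^{Pw^2/324}$. By independence, $1/n$ times the logarithm of the expectation in the lemma is at most
\[
-\frac{G/2-68\ell}{72}+\frac{9G/8+17\ell}{324}\le\ell-\frac G{288},
\]
as claimed. \qed
\end{proof}

\begin{lemma}\label{lem:select}
Fix $R\in\cC$ and put $e_Q=\E\exp\{-nT_{QR}(P_X)/72\}$. The output of Algorithm~\ref{alg} satisfies
\[
\Pr(\hat Q=Q)\le\Big(e_Q\sum_{Q'\in\cC}e_{Q'}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Given $X$, the probability of selecting $Q$ is at most
\[
\min\big(1,e^{-n(u(X,Q)-u(X,R))/16}\big)\le e^{-nu(X,Q)/144}\,e^{nu(X,R)/144}.
\]
We have $u(X,Q)\ge T_{QR}(P_X)$. By antisymmetry, $e^{nu(X,R)/72}\le\sum_{Q'}e^{-nT_{Q'R}(P_X)/72}$. Take expectations and apply the Cauchy--Schwarz inequality. \qed
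\end{proof}

\begin{proof}[of Theorem \ref{thm:oracle}]
Write $d_0=\De(P,R)$ and $d_Q=\De(Q,R)$. By \eqref{eq:compare}, the default classifier \eqref{eq:default} meets the hypotheses of Lemma~\ref{lem:test} with $\psi=\phi_\epsilon$ and $\lambda=1$, and it has $G\ge d_Q/2$. Thus $e_Q\le\exp(nd_0-nd_Q/576)$. Since $n/576\ge m$, resolvability and Lemma~\ref{lem:select} give
\[
\Pr(\hat Q=Q)\le\sqrt{5/4}\,\exp(nd_0-nd_Q/1152).
\]
If $d_Q>2304d_0$, then $Q\ne R$ and the exponential is at most $e^{-nd_Q/2304}\le(e^{-md_Q})^k$. The total probability of these candidates is therefore at most $\sqrt{5/4}\;4^{-k}\le2^{-k}$. For any other output, Lemma~\ref{lem:tri} gives $\De(P,\hat Q)\le6\cdot2305\,d_0\le14000\,d_0$. \qed
\end{proof}

\section{Appendix: Proofs of Theorem \ref{thm:complete} and its Corollaries}\label{app:complete}

\begin{lemma}\label{lem:change}
If $\cM$ is $\epsilon$-DP on $n$ records, then for all distributions $P,Q$ and all events $A$,
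\[
\cM_Q(A)^2\le e^{17n\De(P,Q)}\,\cM_P(A).
\]
\end{lemma}

\begin{proof}
Write $d=\De(P,Q)$. Let $F:\cX^n\to(0,\infty)$ be measurable and change by a factor of at most $e^\epsilon$ when one coordinate changes. We claim that
\begin{equation}\label{eq:hyper}
(Q^nF)^2\le e^{17nd}\,P^nF^2 .
\end{equation}

For $n=1$, normalize so that $PF=1$ and write $F=1+2w$. Then $Pw=0$ and $|w|\le(e^\epsilon-1)/2\le\epsilon$. Both $w^2$ and $w/8$ are admissible in the supremum \eqref{eq:D}. From $S(Q,P;w^2)\le d$ and $w^4\le w^2$ we get $Qw^2\le3Pw^2+d$. From $S(Q,P;w/8)\le d$ we then get
\[
4Qw=4(Q-P)w\le\tfrac14(P+Q)w^2+16d\le Pw^2+17d .
\]
Since $e^x\le1+4x$ on $[0,1]$,
\[
(QF)^2\le e^{4Qw}\le e^{17d}(1+4Pw^2)=e^{17d}PF^2 .
\]

For $n>1$, the function $F_1(x)=Q^{n-1}F(x,\cdot)$ also varies by a factor of at most $e^\epsilon$. So $(Q^nF)^2\le e^{17d}PF_1^2$. By induction, $F_1(x)^2\le e^{17(n-1)d}P^{n-1}[F(x,\cdot)^2]$. This proves \eqref{eq:hyper}.

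Now take $F(X)=\Pr(\cM(X)\in A)$. By privacy, either $F$ vanishes identically or \eqref{eq:hyper} applies to it. Since $F^2\le F$, the lemma follows. \qed
\end{proof}

Suppose that $A_1,\dots,A_M$ are disjoint and $\cM_{Q_i}(A_i)\ge0.9$ for each $i$. Then Lemma~\ref{lem:change} gives, for every distribution $Q_0$,
\begin{equation}\label{eq:kraft}
\sum_{i=1}^Me^{-17n\De(Q_0,Q_i)}\le\frac1{0.81}\sum_{i=1}^M\cM_{Q_0}(A_i)\le\frac54 .
\end{equation}
If moreover $\De(Q_0,Q_i)\le t$ for all $i$, then
\begin{equation}\label{eq:pack}
\log M\le34nt,
\end{equation}
because $\log(4M/5)\ge\frac12\log M$ for $M\ge2$.

\begin{proof}[of Theorem \ref{thm:complete}]
For $P\in\cP$ let $A(P)=\{Q:\De(P,Q)\le\rho(P)\}$. We choose $R_1,R_2,\ldots$ as in the Vitali covering lemma. Call $P\in\cP$ available if $A(P)$ is disjoint from all the sets $A(R_i)$ chosen so far. While some member is available, choose one whose value of $\rho$ is at most twice the infimum over available members. This is possible because $\inf\rho>0$.

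The chosen sets are disjoint and $\cM_{R_i}(A(R_i))\ge0.9$. By \eqref{eq:kraft} and $\De\le4\epsilon$, the process stops after at most $\frac54e^{68\epsilon n}$ steps. Let $\cC$ be the resulting list. Taking $Q_0=R_j$ in \eqref{eq:kraft} and removing the term $i=j$, which equals $1$, shows that $\cC$ is $17n$-resolvable.

Given $P\in\cP$, let $R_i$ be the first choice for which $A(R_i)$ meets $A(P)$. Then $P$ was available at step $i$, so $\rho(R_i)\le2\rho(P)$. Lemma~\ref{lem:tri} gives $\De(P,R_i)\le18\rho(P)$.

For an arbitrary distribution $P$ and any $P'\in\cP$, Lemma~\ref{lem:tri} now gives $\min_{R\in\cC}\De(P,R)\le6\De(P,P')+108\rho(P')$. Apply Theorem~\ref{thm:oracle} to the minimizing $R$, noting that $2304\cdot17\le40000$. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $\cC$ be a nonempty set of distributions and $E<\infty$. If $|\{Q\in\cC:\De(R,Q)\le t\}|\le e^{Et}$ for all $R\in\cC$ and $t>0$, then $\cC$ is finite and $3E$-resolvable.
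\end{lemma}

\begin{proof}
Taking $t=4\epsilon$ gives finiteness. Fix $R$, and let $d_1\le d_2\le\cdots$ be the values of $\De(R,\cdot)$ at the other members. Then $j+1\le e^{Ed_j}$, so $\sum_je^{-3Ed_j}\le\sum_{j\ge1}(j+1)^{-3}<1/4$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:minimax}]
If $\De(Q_i,Q_j)>12\alpha$ for $i\ne j$, the sets $\{Q:\De(Q_i,Q)\le\alpha\}$ are disjoint by Lemma~\ref{lem:tri}. The lower bound is then \eqref{eq:pack}.

For the upper bound, put $\alpha'=\alpha/14000$ and assume $E_\epsilon(\alpha')<\infty$. Take a maximal subset of $\cP$ whose pairwise values of $\De$ exceed $\alpha'$. It is $3E_\epsilon(\alpha')$-resolvable by Lemma~\ref{lem:count}, and every member of $\cP$ is within $\alpha'$ of it. Apply Theorem~\ref{thm:oracle} with $k=4$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:free}]
For $P,Q\in\cP$ and any synthesizer, the Cauchy--Schwarz inequality gives
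\[
\cM_Q(A)^2\le\Big(\int q^2/p\Big)^n\cM_P(A)\le e^{BnD(P,Q)}\cM_P(A).
\]
The construction in the proof of Theorem~\ref{thm:complete} needs \eqref{eq:kraft} only for $Q_0\in\cP$. It therefore yields a list that is $Bn$-resolvable for $D=D_1$ and lies within $18\rho(P)$ of each $P\in\cP$. Theorem~\ref{thm:oracle} with $\epsilon=1$ and $k=4$ gives a $1$-DP synthesizer with error function $C\rho$ on at most $CBn$ records. Run it on a random subsample containing at most a fraction $\epsilon/2$ of the records. The subsample is still an independent sample from $P$, and the result is $\epsilon$-DP by Proposition~\ref{prop:sub}. \qed
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:general}}\label{app:general}
We first weaken the default classifiers until a perturbation of size $\sigma$ in the loss $L$ cannot mislead them. We then show that the information this discards could have been removed by a perturbation of comparable size.

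\begin{lemma}\label{lem:robust}
For every finite list $\cC$ and every $\sigma>0$ there are classifiers for Algorithm~\ref{alg} with the following property. Let $L(P,R)\le\sigma$ for some $R\in\cC$, and let $t>0$. With probability at least $1-|\cC|^{3/2}e^{-nt/27648}$, there is a distribution $R'$ such that
\[
L(R,R')\le6912\,\sigma\qquad\text{and}\qquad\De(\hat Q,R')\le t .
\]
\end{lemma}

\begin{proof}
\emph{The classifiers.} Consider any pair $Q,R$ in the list. If $L(Q,R)\le576\sigma$, set $w_{QR}=0$. Otherwise, let $z=(r-q)/(r+q)$, and for $\lambda>0$ put
\[
w_\lambda=\operatorname{sign}(z)\min\big(|z|,\ \epsilon,\ \lambda\psi(z)/|z|\big),
\]
with $w_\lambda=0$ where $z=0$. Then
\begin{equation}\label{eq:G}
G(\lambda):=(R-Q)w_\lambda=\int(q+r)\min\big\{|z|\min(|z|,\epsilon),\ \lambda\psi(z)\big\}.
\end{equation}
By dominated convergence, $G(\lambda)/\lambda$ is continuous, tends to $L(Q,R)$ as $\lambda\to0$, and tends to $0$ as $\lambda\to\infty$. Take the least $\lambda>0$ with $G(\lambda)=576\lambda\sigma$, and set $w_{QR}=w_\lambda$. This $\lambda$ is symmetric in the pair, so $w_{RQ}=-w_{QR}$.

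\emph{Selection.} Now fix $P$ and $R$ as in the statement, and write $G_Q=(R-Q)w_{QR}$. When $w_{QR}\ne0$ we have $\lambda L(P,R)\le G_Q/576$, so Lemma~\ref{lem:test} gives $e_Q\le e^{-nG_Q/576}$. The same bound is trivial when $w_{QR}=0$. Lemma~\ref{lem:select} then yields
\[
\Pr(G_{\hat Q}>t/24)\le|\cC|^{3/2}e^{-nt/27648}.
\]

\emph{The perturbation.} It remains to find, for each $Q$, a distribution $R'$ with $L(R,R')\le6912\sigma$ and $\De(Q,R')\le24G_Q$. If $L(Q,R)\le576\sigma$, take $R'=Q$. Otherwise let $U$ be the finite measure with density $r$ where $|z|\min(|z|,\epsilon)\le\lambda\psi(z)$, and density $q$ elsewhere. Splitting \eqref{eq:G} over these two sets and using \eqref{eq:compare}, we get
\[
\De(Q,U)\le2G_Q,\qquad L(R,U)\le G_Q/\lambda=576\sigma .
\]
Write $U=\mu R'$ with $\mu\ge0$ and $R'$ a distribution, chosen arbitrarily if $\mu=0$. By homogeneity and Jensen's inequality, $L(U,R')=k_\psi(\mu,1)\le L(U,R)$. In the same way, $\De(U,R')\le\De(U,Q)$. Lemma~\ref{lem:tri} gives $L(R,R')\le12\cdot576\sigma=6912\sigma$ and $\De(Q,R')\le24G_Q$. \qed
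\end{proof}

\begin{proof}[of Theorem \ref{thm:general}]
\emph{Lower bound.} Let $s\ge\alpha$, and let $Q_1,\dots,Q_M\in\cN(Q_0,s,t)$ have pairwise losses above $144\kappa s$. Let $Q_i'$ be the perturbation that witnesses $Q_i\in\cN(Q_0,s,t)$. Each $Q_i'$ is $s$-close to the model. By Lemma~\ref{lem:tri}, the synthesizer for $s$, run under $Q_i'$, lands in $A_i=\{Q:L(Q_i,Q)\le12\kappa s\}$ with probability at least $0.9$. The same lemma shows that the $A_i$ are disjoint. Applying \eqref{eq:pack} to the $Q_i'$ gives $\log M\le34\,N(\kappa,\alpha)\,t$.

\emph{Upper bound.} Assume $\Psi=\Psi(\kappa,\alpha)<\infty$ and fix $s\ge\alpha$. Put
\[
K=10^6\kappa,\qquad s_i=K^{i+1}s,\qquad t_i=\Lambda^{-i/J}\,bKs,\qquad k=\lceil\log_2(10(J+1))\rceil .
\]
We use $J+1$ disjoint blocks, each of $n_1=\lfloor27648(k+2)\Lambda^{1/J}\Psi\rfloor+1$ records. This gives the stated sample size. Call a set $\tau$-separated if its pairwise losses $L$ exceed $\tau$. The synthesizer is as follows.
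\begin{enumerate}
\item On the first block, run Algorithm~\ref{alg} with the default classifiers on a maximal $\kappa s$-separated subset of $\cP$. Call the output $\hat Q_0$.
\item For $i=0,\dots,J-1$, let $\cC_i$ be a maximal $\kappa s_i$-separated subset of $\cN(\hat Q_i,s_i,t_i)$. On a fresh block, run Algorithm~\ref{alg} on $\cC_i$ with the classifiers of Lemma~\ref{lem:robust} for $\sigma=12\kappa s_i$. Call the output $\hat Q_{i+1}$.
\item Release $\hat Q_J$.
\end{enumerate}
By the definition of $\Psi$ and Lemma~\ref{lem:count}, the first list is finite and $3\Psi$-resolvable. Each $\cC_i$ is nonempty because $\hat Q_i\in\cN(\hat Q_i,s_i,t_i)$, and it satisfies $\log|\cC_i|\le\Psi t_i$. There are finitely many possible outputs at each step, so all lists can be fixed in advance. The blocks are disjoint, so the synthesizer is $\epsilon$-DP.

Let $L(P,P^\circ)\le s$ with $P^\circ\in\cP$. We show that
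\begin{equation}\label{eq:inv}
P^\circ\in\cN(\hat Q_i,s_i,t_i)
\end{equation}
for all $i\le J$, with failure probability at most $2^{-k}$ at each step.

The first list contains some $R$ with $L(P^\circ,R)\le\kappa s$. Hence $\De(P,R)\le bL(P,R)\le12b\kappa s$. Since $n_1\ge2304k\cdot3\Psi$, Theorem~\ref{thm:oracle} gives $\De(\hat Q_0,R)\le27648\,b\kappa s\le t_0$ with probability at least $1-2^{-k}$. In that case $R$ witnesses \eqref{eq:inv} for $i=0$.

Now condition on the earlier blocks and suppose that \eqref{eq:inv} holds at $i$. Some $R\in\cC_i$ has $L(P^\circ,R)\le\kappa s_i$, and so $L(P,R)\le12\kappa s_i=\sigma$. Lemma~\ref{lem:robust} provides $R'$ with $\De(\hat Q_{i+1},R')\le t_{i+1}$ and
\[
L(P^\circ,R')\le6(\kappa s_i+6912\sigma)\le Ks_i=s_{i+1}.
\]
This is \eqref{eq:inv} at $i+1$. If $|\cC_i|=1$, the step cannot fail, since we may take $R'=R$. Otherwise $\Psi t_i\ge\log2$, and the failure probability is at most $\exp\{\frac32\Psi t_i-(k+2)\Psi t_i\}\le2^{-k}$.

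With probability at least $0.9$, then, there is a distribution $Q'$ with $L(P^\circ,Q')\le s_J$ and $\De(\hat Q_J,Q')\le t_J=aKs$. Since $Ks\ge\alpha$, the definition of $a$ gives $L(\hat Q_J,Q')\le Ks$. Two uses of Lemma~\ref{lem:tri} yield $L(P,\hat Q_J)\le6s+36(s_J+Ks)\le K^{J+2}s$. \qed
\end{proof}

\begin{remark}
If $s$ is unknown, run this synthesizer on separate records for $s=2^j\alpha$, $j=0,\dots,H$, where $2^H\alpha\ge2\psi(1)\ge\sup L$. Increase $k$ by $\lceil\log_2(H+1)\rceil$, and write $\hat Q^{(j)}$ for the outputs and $\kappa'=K^{J+2}$. Following Lepski's rule, release $\hat Q^{(j)}$ for the least $j$ such that $L(\hat Q^{(j)},\hat Q^{(l)})\le12\kappa'2^l\alpha$ for all $l\ge j$. Let $j^*$ be the least index for which $P$ is $2^{j^*}\alpha$-close to the model. With probability at least $0.9$ all runs with $l\ge j^*$ succeed. Then $j^*$ passes the test by Lemma~\ref{lem:tri}, and the released distribution has loss at most $78\kappa'2^{j^*}\alpha$.
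\end{remark}

\section{Appendix: Proof of Theorem \ref{thm:gap}}\label{app:gap}
\begin{proof}
Let $\eta=1/(48B)$, and take any integer $d$ with $d^\eta\ge6$. Put
\[
\epsilon=\frac1d,\qquad\gamma=\frac2{d(d+1)},\qquad H=\sum_{j=1}^d\frac1j,\qquad\alpha=\frac{\gamma H}{24B}.
\]
On $\cX=\{1,\dots,d\}\times\{\pm1\}$, define $P_v(j,y)=\gamma(j+yv_j)/2$ for $v\in\{\pm1\}^d$. Then
\begin{equation}\label{eq:cube}
D(P_v,P_{v'})=2\gamma\sum_{j:\,v_j\ne v'_j}\frac1j .
\end{equation}
Vertices that differ in one coordinate have $\De\le4\epsilon\gamma$ by \eqref{eq:compare}.

\emph{The sample size is large.} We use Assouad's argument. Suppose $n\le1/(680\epsilon\gamma)$. For neighboring vertices $P,Q$, Lemma~\ref{lem:change} gives $\cM_P(A)\ge\frac89\cM_Q(A)^2$. Their output laws are therefore within total variation $\max_x(x-\frac89x^2)<\frac13$.

Draw $v$ uniformly, and let $P_{\hat v}$ be a member of the model nearest to the output $\hat Q$. Each coordinate of $\hat v$ is wrong with probability at least $1/3$, so $\E D(P_v,P_{\hat v})\ge\frac13\cdot2\gamma H$. On the other hand, $D(P_v,\hat Q)\le B\alpha$ implies $D(P_v,P_{\hat v})\le12B\alpha=\frac14\cdot2\gamma H$ by Lemma~\ref{lem:tri}. If this held with probability at least $0.9$, the expectation would be at most $0.325\cdot2\gamma H$, a contradiction. Hence
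\begin{equation}\label{eq:Nbig}
N(B,\alpha)\ge\frac1{680\,\epsilon\gamma}.
\end{equation}

\emph{Every packing is small.} Let $s\ge\alpha$, and take $M\ge2$ members of $\cN(Q_0,s,t)$ with pairwise losses above $85s$. Put $l=\lceil\log_2M\rceil$. Since $2^{l-1}<M$, two of them, $P_v$ and $P_{v'}$, agree in all coordinates $j<l$. Let $U$ and $U'$ be their witnessing perturbations. By Lemma~\ref{lem:tri}, $\De(U,U')\le12t$.

Among the coordinates with $v_j\ne v'_j$, call $j$ \emph{moved} if at the atom $(j,1)$ either $|U-P_v|\ge\gamma/3$ or $|U'-P_{v'}|\ge\gamma/3$. A moved coordinate contributes at least
\[
\frac{(\gamma/3)^2}{\gamma(j+1)+\gamma/3}\ge\frac\gamma{21j}
\]
to $D(P_v,U)+D(P_{v'},U')\le2s$. So moved coordinates contribute at most $84s$ to \eqref{eq:cube}. The set $W$ of the remaining differing coordinates must then satisfy
\[
\sum_{j\in W}\frac1j>\frac s{2\gamma}\ge\eta H\ge\eta\log d .
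\]
All members of $W$ are at least $l$, so this sum is at most $1+\log(1+|W|/l)$. It follows that $|W|/l\ge d^\eta/e-1\ge d^\eta/5$.

For $j\in W$, the masses of $U$ and $U'$ at $(j,1)$ differ by at least $\gamma/3$ and sum to at most $\gamma(j+2/3)$. The ratio of these quantities is at least $1/(3j+2)\ge\epsilon/5$. By \eqref{eq:compare}, this atom contributes at least $\gamma\epsilon/15$ to $\De(U,U')$. Hence $|W|\le180t/(\gamma\epsilon)$, and
\[
\frac{\log M}t\le\frac lt\le\frac{900\,\epsilon^\eta}{\epsilon\gamma}.
\]
This bounds $\Psi(\kappa,\alpha)$ for every $\kappa\ge85$. Since $\epsilon^\eta/(\epsilon\gamma)\ge1$, comparison with \eqref{eq:Nbig} gives $\Psi(\kappa,\alpha)+1\le901\cdot680\,\epsilon^\eta N(B,\alpha)\le10^6\epsilon^\eta N(B,\alpha)$. \qed
\end{proof}

\end{document}
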